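# The CKV Inclusion-Exclusion Set Can Need Every Bipartition and Have $4^{n+o(n)}$ Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CKV eigenvalue localization set $C(A)$ of an $n\times n$ matrix and its recent inclusion-exclusion refinement $\Xi(A)$ are intersections over all nonempty subsets of the index set. We determine how much of this complexity is unavoidable in the worst case. For every $n\ge2$, we construct a nonnegative matrix for which omitting any one of the $2^{n-1}-1$ bipartitions of the index set enlarges both sets. Over all complex matrices of order $n$, we show that the largest number of holes is $2^{n+o(n)}$ for both sets. The largest number of connected components is $2^{n+o(n)}$ for $C(A)$, but $4^{n+o(n)}$ for $\Xi(A)$. It follows that, in the worst case, the definition of $\Xi(A)$ is within a factor $O(n^2)$ of its most economical exact description by polynomial inequalities of bounded degree. The component bounds for $\Xi$ extend to monic matrix polynomials with constant off-diagonal entries.

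**Keywords:** Eigenvalue localization; $S$-strict diagonal dominance; inclusion-exclusion set; connected components; matrix polynomials

## 1. Introduction

An eigenvalue localization set is useful when it is both small and simple. The Geršgorin set is the model of simplicity: it consists of $n$ disks, and each of its connected components contains an eigenvalue [10]. Its refinements give up some of this simplicity in exchange for accuracy.

One way to refine it is to split the index set into two parts. Cvetković, Kostić and Varga [2] attached a localization set to every such bipartition, and the intersection of these sets is the CKV set $C(A)$. Bipartitions with a one-element part give the older Dashnic–Zusmanovich set.

A second way is to remove regions free of eigenvalues. Melman [7] did this for the Geršgorin set, and Zhao and She [13] for the Dashnic–Zusmanovich set. Recently, Cvetković, Michailidou and Prodanović [3] found exclusion regions for every bipartition. Their CKV inclusion-exclusion set $\Xi(A)$ lies in all the sets just mentioned.

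The price is an intersection with exponentially many terms, and one may hope that most of them are superfluous. For example, Gao and Li [4] gave direct algorithms for recognizing the related class of CKV-type matrices, whose definition also involves the choice of a subset.

We show that, in the worst case, no bipartition is superfluous, even if the selection is made after seeing the matrix. We also find the exponential growth rates of the numbers of components and of holes, a hole being a bounded component of the complement. The maxima over $A\in\mathbb C^{n\times n}$ are as follows.

| | bipartitions needed | holes | components |
|---|---|---|---|
| $C(A)$ | all $2^{n-1}-1$ | $2^{n+o(n)}$ | $2^{n+o(n)}$ |
| $\Xi(A)$ | all $2^{n-1}-1$ | $2^{n+o(n)}$ | $4^{n+o(n)}$ |

Thus exclusion essentially squares the possible number of components, although at most $n$ components contain eigenvalues. By contrast, the Geršgorin and Dashnic–Zusmanovich sets, with or without exclusion, have only polynomially many components and holes.

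We know of no earlier bounds of this kind for $C(A)$ or $\Xi(A)$. The nearest analogue of the first column known to us comes from optimization: Allman, Lo and McCormick [1] showed that a monotone two-parameter network can have exponentially many distinct minimum cuts. Our upper bound for the components of $C(A)$ uses an encoding argument in the spirit of Kleitman and Winston [6].

Section 2 collects definitions and tools. Section 3 shows that every bipartition can be needed. Sections 4 and 5 give the lower and upper bounds for components and holes, Section 6 treats matrix polynomials, and Section 7 concludes.

## 2. Preliminaries

Let $A=[a_{ij}]\in\mathbb C^{n\times n}$, $n\ge2$. We write:

- $N:=\{1,\dots,n\}$, and $\overline S:=N\setminus S$ for $S\subseteq N$;
- $r_i^S:=\sum_{j\in S\setminus\{i\}}|a_{ij}|$ and $r_i:=r_i^N$;
- $d_i=d_i(z):=|z-a_{ii}|$ and $s_i=s_i(z):=d_i(z)-r_i$;
- $t_+:=\max\{0,t\}$, and $\mathrm i$ for the imaginary unit.

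Let $\Gamma_i:=\{z:d_i\le r_i\}$ and $\Delta_{ik}:=\{z:d_k<2|a_{ki}|-r_k\}$. For $i\in S$ and $j\in\overline S$, let
$$
\begin{aligned}
W_{ij}^S&:=\big\{z:(d_i-r_i^S)_+(d_j-r_j^{\overline S})_+\le r_i^{\overline S}r_j^S\big\},\\
\Psi_{ij}^S&:=\big\{z:(d_i+r_i^S)(d_j+r_j^{\overline S})<(2|a_{ij}|-r_i^{\overline S})_+(2|a_{ji}|-r_j^S)_+\big\}.
\end{aligned}
$$
Following [3, Sections 2 and 3], for $\emptyset\ne S\subsetneq N$ put
$$
C^S(A):=\bigcup_{i\in S,\,j\in\overline S}W_{ij}^S,\qquad 
\Xi^S(A):=\bigcup_{i\in S,\,j\in\overline S}\big(W_{ij}^S\setminus\Psi_{ij}^S\big).
$$
Both sets depend only on the *bipartition* $\{S,\overline S\}$. For $S=N$, take the Geršgorin and Melman sets
$$
C^N(A):=\bigcup_{i}\Gamma_i,\qquad \Xi^N(A):=\bigcup_i\Big(\Gamma_i\setminus\bigcup_{k\ne i}\Delta_{ik}\Big).
$$
Then $C(A):=\bigcap_{S\ne\emptyset}C^S(A)$ and $\Xi(A):=\bigcap_{S\neq\emptyset}\Xi^S(A)$. By [3], $\sigma(A)\subseteq\Xi(A)\subseteq C(A)$.

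**Remark.** The plotting procedure in [3, Section 5] removes $\Psi_{ij}^S$ from all of $C^S(A)$, rather than from $W_{ij}^S$ alone. This is not equivalent to the definition above, and it can delete eigenvalues. For $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\oplus 0_{2\times2}$ and $S=\{1,3\}$, the set $\Psi_{12}^S$ is the open unit disk, which contains the eigenvalue $0$. We use only the definition above, for which the inclusion theorem of [3] is proved.

### 2.1. A scaling description of the set $C(A)$

For any $S\subseteq N$, $z\in\mathbb C$ and $u>0$, consider the conditions
$$
u\,s_k(z)>r_k^S\quad\text{for all }k\notin S, \tag{1}
$$
$$
(1+u)\,s_k(z)>-r_k^{\overline S}\quad\text{for all }k\in S. \tag{2}
$$
Together, they say that $zI-A$ becomes strictly diagonally dominant when its columns in $S$ are multiplied by $1+1/u$.

We call $S$ *$(z,u)$-closed* if (1) holds, and say that $(S,u)$ *certifies* $z$ if both conditions hold. Let $R_S$ be the open set of points certified by $(S,u)$ for some $u>0$. In particular, $R_\emptyset=R_N=\mathbb C\setminus C^N(A)$. The first lemma restates the scaling argument of [2].

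**Lemma 2.1.** *For $\emptyset\ne S\subsetneq N$,*
$$
\mathbb C\setminus C^S(A)=R_S\cup R_{\overline S},\qquad R_S=\mathbb C\setminus\Big(C^S(A)\cup\bigcup_{j\in\overline S}\Gamma_j\Big).
$$
*Hence $\mathbb C\setminus C(A)=\bigcup_{S\subseteq N}R_S$.*

*Proof.* Multiplying the columns in $S$ by $\gamma>0$ gives strict dominance exactly when $\gamma(d_i-r_i^S)>r_i^{\overline S}$ for $i\in S$ and $d_j-r_j^{\overline S}>\gamma r_j^S$ for $j\in\overline S$. These $\gamma$ form an open interval, which is nonempty exactly when $z$ lies in no $W_{ij}^S$. Values $\gamma>1$ correspond to $R_S$, and values $\gamma<1$ to $R_{\overline S}$. A nonempty interval extends beyond $1$ exactly when $s_j>0$ for all $j\in\overline S$. ∎

Three observations will be used repeatedly.

- A $(z,u)$-closed set stays closed when $u$ increases, since (1) forces $s_k>0$.
- The set $N$ is $(z,u)$-closed, and so is any intersection of $(z,u)$-closed sets. Hence there is a least one.
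- Condition (2) passes from $S$ to its subsets.

**Lemma 2.2.** *For $z\notin C(A)$, there is a least set $S(z)$ with $z\in R_{S(z)}$. If $z\in R_T$, then for some $u$ the set $T$ is $(z,u)$-closed and $S(z)$ is the least $(z,u)$-closed set.*

*Proof.* If $(S,u_1)$ and $(T,u_2)$ certify $z$, the observations show that $(S\cap T,u)$ certifies $z$ for $u=\max\{u_1,u_2\}$. This gives $S(z)$. Now take $S=S(z)$. Both $S(z)$ and $T$ are $(z,u)$-closed. The least $(z,u)$-closed set inherits (2) from $S(z)$, so it equals $S(z)$. ∎

**Lemma 2.3.** *If $z\notin C(A)$ and $z\in C^T(A)$, then $z\in\Xi^T(A)$.*

*Proof.* By Lemma 2.1, there are $x_1,\dots,x_n>0$ with $d_kx_k>\sum_{i\ne k}|a_{ki}|x_i$ for all $k$. Hence $d_id_j>|a_{ij}a_{ji}|$ for $i\neq j$. Points of $\Psi_{ij}^T$ satisfy the opposite inequality, which settles the case $T\ne N$.

For $T=N$, choose $i$ with $z\in\Gamma_i$ and $x_i$ largest. If $z\in\Delta_{ik}$, then $d_k<|a_{ki}|$. This gives $z\in\Gamma_k$ and $x_k>x_i$, a contradiction. ∎

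### 2.2. Counting components

We need two standard facts.

**(F1)** For fixed $e$, the sets of constant sign pattern of $t$ real polynomials of degree at most $D$ on $\mathbb R^e$ have $O((tD)^e)$ connected components in total [8].

**(F2)** For an open semialgebraic set $U\subseteq\mathbb C$, the number $b_1(U):=\dim H_1(U;\mathbb Q)$ equals the number of bounded components of $\mathbb C\setminus U$. This is Alexander duality [5].

We call *basic* the plane sets $\Gamma_i$, $\Delta_{ik}$, $W_{ij}^S$, $\Psi_{ij}^S$, as well as the subsets $\{(z,u):us_k(z)>\theta\}$ of $\mathbb R^3$. By quantifier elimination [9], each is a Boolean combination of polynomial inequalities whose number and degrees are bounded by absolute constants. So a Boolean combination of $t$ basic plane sets has $O(t^2)$ components. In particular, the Dashnic–Zusmanovich sets have $O(n^4)$ components and holes.

## 3. Every bipartition can be needed

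**Theorem 3.1.** *For every $n\ge2$, there is a nonnegative $n\times n$ matrix $A$ with pairwise disjoint Geršgorin disks and the following property. For each bipartition $\{S,\overline S\}$, there is a point $z$ with*
$$
z\notin C^S(A),\qquad z\in\Xi^T(A)\quad\text{for all nonempty }T\ne S,\overline S .
$$
*Thus omitting any one bipartition enlarges both $C(A)$ and $\Xi(A)$.*

*Proof.* Put $\beta_1=10n$, $\beta_{k+1}=\beta_k^6$, and
$$
b_k=\beta_k^2,\qquad \mu_k=\beta_k^{-3},\qquad \delta_k=\frac1{2n\beta_k}.
$$
Each tail of $\sum\beta_k^{-1}$ or $\sum\mu_k$ is at most twice its first term. Define
$$
a_{ki}=\mu_i(b_k-2b_i)-\delta_k\ \ (i<k),\qquad a_{kn}=b_k-\sum_{i<k}a_{ki}\ \ (k<n).
$$
Let the other off-diagonal entries be zero, and put $a_{kk}=b_k+r_k$.

For $i<k$ we have $1\le a_{ki}\le\mu_ib_k$. For $k<n$, it follows that $a_{kn}\ge b_k/2$, $r_k=b_k$ and $a_{kk}=2b_k$. The real diameter of every $\Gamma_k$ lies in $[b_k,3b_k]$, so the disks are disjoint.

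**Step 1. The point $z$.** We may assume $n\notin S$. Let $j=\min S$ and
$$
u=\sum_{i\in S}\mu_i,\qquad x=\frac1u\sum_{i\in S}2\mu_ib_i,\qquad \rho=\frac{b_ju}{1+u}.
$$
Since $\mu_j\le u\le2\mu_j$,
$$
0\le x-2b_j\le4\beta_j^{-3}\le\frac1{2\beta_j}\le\rho\le1 .
$$
Hence there is a point $z=x+\mathrm iy$ with $|z-a_{jj}|=\rho$. It satisfies $|y|\le1$, $|z|\le3b_j$ and
$$
s_j(z)=-\frac{b_j}{1+u},\qquad s_k(z)>0\quad(k\ne j). \tag{3}
$$

For $k>j$, write $s_k(z)=b_k-x+e_k$, where
$$
0\le e_k\le \frac{y^2}{2(a_{kk}-x)}\le\frac1{b_k}.
$$
Let $c_k\in[1,n-1]$ be the number of elements of $S$ below $k$. Then
$$
us_k(z)-r_k^S=c_k\delta_k+ue_k-\sum_{i\in S,\ i\ge k}\mu_i(2b_i-b_k).
$$
Here $\delta_k\le c_k\delta_k+ue_k<1/\beta_k$, and all terms of the last sum are positive. If $k\in S$, the term with $i=k$ equals $1/\beta_k$. If $k\notin S$, the whole sum is at most $4\beta_k^{-6}<\delta_k$. Therefore, for $k>j$,
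$$
us_k(z)-r_k^S<0\ \text{ if }k\in S,\qquad 0<us_k(z)-r_k^S<1\ \text{ if }k\notin S. \tag{4}
$$

**Step 2. We have $z\in R_S$.** For $k\le j$, we have $r_k^S=0$. By (3) and (4), $S$ is $(z,u')$-closed for $u'$ slightly smaller than $u$. Condition (2) for $u'$ follows from (3) and $r_j^{\overline S}=b_j$.

**Step 3. No other set certifies $z$.** Suppose that $(T,v)$ certifies $z$. By (3), $j\in T$, and condition (2) in row $j$ reads
$$
\frac{1+v}{1+u}\,b_j<r_j^{\overline T}\le b_j .
$$
So $T\ne N$ and $v<u$. In particular, $T$ is $(z,u)$-closed.

If $k\in S\setminus\{j\}$ and $T$ contains all smaller elements of $S$, then $r_k^T\ge r_k^S>us_k(z)$ by (4), so $k\in T$. By induction, $S\subseteq T$.

Suppose $T\ne S$. Then $n\in T$, since otherwise (4) would give $r_n^T\ge r_n^S+1>us_n(z)$. But now, for every $k<n$,
$$
us_k(z)\le u(|z|+b_k)\le\frac6{\beta_j}+2\mu_jb_k<\frac{b_k}2\le r_k^T .
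$$
This forces $T=N$, a contradiction. Hence $T=S$.

By Lemma 2.1, $z\notin C^S(A)$, while $z\in C^T(A)$ for all nonempty $T\ne S,\overline S$. Lemma 2.3 completes the proof. ∎

## 4. Lower bounds for components and holes

Both constructions in this section depend on a large parameter $L$, and unspecified entries are zero.

Suppose that row $k$ has an off-diagonal entry equal to $L$. Let $f(z)=\operatorname{Re}(\bar\zeta z)+c$, with $|\zeta|=1$ and $c\in\mathbb R$. We say that row $k$ *realizes* $f$ if $a_{kk}=-(r_k+c)\zeta$. In that case,
$$
s_k(z)=|\bar\zeta z+c+r_k|-r_k\longrightarrow f(z)\qquad(L\to\infty),
$$
uniformly on compact sets.

### 4.1. The CKV set

**Theorem 4.1.** *Let $n\ge6$, $l=n-5$ and $h=\lfloor l/2\rfloor$. There is a matrix $A\in\mathbb C^{n\times n}$ for which $C(A)$ has at least $\binom lh$ components, and one for which $C(A)$ has at least $\binom lh$ holes.*

*Proof.* Let $G=\{1,\dots,l\}$, $J=\{l+1,l+2,l+3\}$, $p=n-1$ and $q=n$.

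**Step 1. A disk for each subset of $G$.** With $\eta=1/(10l)$, define for $k\in G$
$$
v_k=\eta^ke^{\mathrm ik/l},\qquad \varphi_k(z)=\operatorname{Im}\big(\bar z\,e^{\mathrm i(k-1/2)/l}\big),\qquad c_k=\frac{\eta^k}2\sin\frac1{2l}.
$$
Then $\varphi_k(v_i)=\eta^i\sin\frac{k-i-1/2}{l}$. This is positive for $i<k$ and equals $-2c_k$ for $i=k$. Moreover,
$$
\sum_{i>k}|\varphi_k(v_i)|\le\frac{\eta^k}{10l-1}<\frac{\eta^k}{2\pi l}\le c_k .
$$

Put $a_{ki}=\varphi_k(v_i)$ for $i<k$, put $a_{kq}=L$, and let row $k$ realize $\varphi_k+c_k$. For $B\subseteq G$, let $z_B=\sum_{i\in B}v_i$. Then
$$
\varphi_k(z_B)+c_k-r_k^B=c_k+\sum_{i\in B,\ i\ge k}\varphi_k(v_i)\quad
\begin{cases}<0,&k\in B,\\ >0,&k\in G\setminus B.\end{cases} \tag{5}
$$
Choose $\varepsilon>0$ so that, for every $B$, these signs persist on the closed disk $\mathbb D_B$ with centre $z_B$ and radius $4\varepsilon$. The disks are pairwise disjoint, as (5) shows at the first index where two subsets differ.

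**Step 2. The remaining rows.** Fix $(\tau,\theta)\in\{(-1,\frac52),(1,\frac12)\}$. For $k\in J$, put
$$
\varphi_k(z)=\operatorname{Re}(e^{2\pi\mathrm ik/3}z),\qquad a_{ki}=1+\varphi_k(v_i)\ \ (i\in G),\qquad a_{kq}=a_{qk}=L,
$$
and let row $k$ realize $\varphi_k+h+\tau\varepsilon$. The added $1$ makes the weights positive and cancels on subsets of size $h$, a device familiar from slice functions [11]. Finally, put
$$
a_{pp}=L,\qquad a_{pq}=2L,\qquad a_{qq}=(3+\theta)L.
$$

**Step 3. Membership in $C(A)$.** Let $|B|=h$ and $z\in\mathbb D_B$. All limits below are uniform in $z$, and $L$ is taken large.

Since $s_p<0$, every closed set $S$ contains $p$. Condition (2) in row $p$ means that $q\notin S$ and
$$
u<u(z):=\frac{|z-L|}{2L-|z-L|},\qquad\text{where }u(z)\to1 .
$$
Condition (2) then holds in the other rows of $S$, because $r_k^{\overline S}\ge L$ and $s_k$ is bounded. Hence $z\notin C(A)$ if and only if some $(z,u(z))$-closed set omits $q$.

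Let $F(z)=\{k\in J:u(z)s_k(z)\le r_k^B\}$. By (5) and induction, every $(z,u(z))$-closed set contains $B$. It therefore contains
$$
S_0=\{p\}\cup B\cup F(z).
$$
The set $S_0$ itself satisfies (1), except possibly in row $q$. In that row, $u(z)s_q(z)/L\to\theta$ and $r_q^{S_0}=L|F(z)|$. Consequently,
$$
z\in C(A)\iff|F(z)|>\theta .
$$

For $k\in J$, we have
$$
u(z)s_k(z)-r_k^B\longrightarrow\varphi_k(z-z_B)+\tau\varepsilon .
$$
On $\partial\mathbb D_B$, one of the three numbers $\varphi_k(z-z_B)$ is at least $2\varepsilon$, and one is at most $-2\varepsilon$.

- If $(\tau,\theta)=(-1,\frac52)$, then $|F|=3$ at $z_B$ and $|F|\le2$ on $\partial\mathbb D_B$. So $\mathbb D_B$ contains a component of $C(A)$.
- If $(\tau,\theta)=(1,\frac12)$, then $|F|=0$ at $z_B$ and $|F|\ge1$ on $\partial\mathbb D_B$. So $\mathbb D_B$ contains a hole of $C(A)$.

There are $\binom lh$ choices of $B$. ∎

### 4.2. The CKV inclusion-exclusion set

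In the next example, bipartitions remove thin vertical and horizontal strips from a square, and the strips form a grid.

**Theorem 4.2.** *Let $n\ge10$ and $Q=2^{n-9}-1$. There is a matrix $A\in\mathbb C^{n\times n}$ for which $\Xi(A)$ has at least $Q^2$ components, and one for which $\Xi(A)$ has at least $Q-1$ holes.*

*Proof.* Put $l=n-9$, and name the indices $1,\dots,l,\alpha,\beta,o,p,q,k_1,k_2,k_3,k_4$. Fix $M\in\{Q+1,0\}$.

Rows $1,\dots,l,\alpha,\beta,o$ have diagonal entry $L$ and no other nonzero entries. Put
$$
a_{pp}=7L,\quad a_{pq}=6L,\quad a_{po}=4L,\qquad a_{qq}=L,\quad a_{qp}=2L .
$$
Each of the rows $k_1,\dots,k_4$ has the entry $2^{i-1}$ in column $i$, for $i\le l$. Their remaining data are as follows, with $z=x+\mathrm iy$.

| row | column $\alpha$ | column $\beta$ | column with entry $L$ | function realized |
|---|---|---|---|---|
| $k_1$ | $2M$ | $M$ | $q$ | $x+2M+\frac14$ |
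| $k_2$ | $M$ | $2M$ | $p$ | $Q-x+2M+\frac14$ |
| $k_3$ | $M$ | $2M$ | $q$ | $y+2M+\frac14$ |
| $k_4$ | $2M$ | $M$ | $p$ | $Q-y+2M+\frac14$ |

Let $z$ range over the square $K=\{0\le x,y\le Q\}$, and take $L$ large. Uniformly on $K$, we have $d_p/L\to7$ and $d_q/L\to1$, and $s_k>0$ for $k\ne p,q$. Also $\Psi_{ij}^S=\emptyset$ unless $\{i,j\}=\{p,q\}$, since $a_{ij}a_{ji}=0$ for all other pairs.

We determine when $z\notin\Xi^S(A)$. By symmetry, assume $p\in S$.

**Case 1: $S=N$.** We have $z\in\Gamma_q$. For $k\ne p,q$, the disk $\Delta_{qk}\subseteq\Gamma_k$ misses $z$. So does $\Delta_{qp}$, which has centre $7L$ and radius $2L$. Hence $z\in\Xi^N(A)$.

**Case 2: $q\in S\ne N$.** Here $d_q<r_q^S$, so $z\in W_{qj}^S\setminus\Psi_{qj}^S$ for any $j\in\overline S$.

**Case 3: $q,o\notin S$.** Since $4L^2<d_pd_q<20L^2$, we have $z\in W_{pq}^S\setminus\Psi_{pq}^S$.

**Case 4: $q\notin S$ and $o\in S$.** Now $z\in\Psi_{pq}^S$, because $(d_p+4L)d_q<12L^2$. If $i\ne p$ and $j\ne q$, then $z\notin W_{ij}^S$, because $s_i,s_j>0$.

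Only the pairs $(p,k)$ and $(k,q)$ with $k\neq p,q$ remain. They show that $z\notin\Xi^S(A)$ if and only if
$$
s_k-t_1r_k^S>0\quad(k\in\overline S\setminus\{q\}),\qquad s_k-t_2r_k^{\overline S}>0\quad(k\in S\setminus\{p\}), \tag{6}
$$
where
$$
t_1=\frac{6L}{d_p-4L}-1\to1,\qquad t_2=\frac{2L}{d_q}-1\to1 .
$$

Condition (6) is automatic outside the rows $k_1,\dots,k_4$. In these rows, the entries $L$ force $k_2,k_4\in S$ and $k_1,k_3\notin S$. Assume this, and put
$$
g=\sum_{i\in S,\ i\le l}2^{i-1},
$$
which can be any integer in $[0,Q]$. The four left-hand sides in (6) converge uniformly to
$$
x-g+\tfrac14+e_1M,\quad g-x+\tfrac14+e_2M,\quad y-g+\tfrac14+e_3M,\quad g-y+\tfrac14+e_4M,
$$
where
$$
(e_1,e_2,e_3,e_4)=\begin{cases}
(0,0,1,1),&\alpha\in S,\ \beta\notin S,\\
(1,1,0,0),&\alpha\notin S,\ \beta\in S,\\
(-1,2,-1,2),&\alpha,\beta\in S,\\
(2,-1,2,-1),&\alpha,\beta\notin S.
\end{cases}
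$$

Let $M=Q+1$. If $x$ or $y$ is an integer, some $S$ makes all four limits at least $\frac14$, so $z\notin\Xi(A)$. If $x,y\in\mathbb Z+\frac12$, every $S$ makes some limit at most $-\frac14$, so $z\in\Xi(A)$. Each of the $Q^2$ unit cells of $K$ therefore contains a component of $\Xi(A)$ in its interior.

Let $M=0$. In the same way, the points $g+\mathrm ig$ lie outside $\Xi(A)$, while all points of $K$ with $x$ or $y$ in $\mathbb Z+\frac12$ lie in it. This gives a separate hole for each $g=1,\dots,Q-1$. ∎

The theorem rules out any short polynomial description of $\Xi(A)$, whether or not it is built from bipartitions.

**Corollary 4.3.** *There is an absolute constant $c>0$ with the following property. Let $A$ be the first matrix of Theorem 4.2. If $\Xi(A)$ is a Boolean combination of $t$ polynomial inequalities of degree at most $D$ in $\operatorname{Re}z$ and $\operatorname{Im}z$, then $tD\ge c\,2^n$.*

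*Proof.* By (F1), $Q^2=O((tD)^2)$. ∎

For every matrix, the definition of $\Xi(A)$ gives such a description with $tD=O(n^22^n)$.

## 5. Upper bounds for components and holes

Three of the four lower bounds are matched, up to polynomial factors, by a direct count.

**Proposition 5.1.** *For every $A\in\mathbb C^{n\times n}$, the sets $C(A)$ and $\Xi(A)$ have $O(n^42^n)$ holes and $O(n^44^n)$ components.*

*Proof.* Each $C^S(A)$ and $\Xi^S(A)$ is a Boolean combination of $O(n^2)$ basic sets, so its complement has $O(n^4)$ components. Taking the union over $S$ bounds the number of holes. The sets $C(A)$ and $\Xi(A)$ are Boolean combinations of $O(n^22^n)$ basic sets, which bounds the number of components. ∎

It remains to show that nothing like the grid of Theorem 4.2 can occur without exclusion. Let $\mathcal P$ be the set of pairs $(S,T)$ for which there is a *witness* $(z,u)$ such that $T$ is $(z,u)$-closed and $S$ is the least $(z,u)$-closed set. Since $S\subseteq T$, we have $|\mathcal P|\le3^n$. A much better bound holds because the witness has only three real coordinates.

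**Lemma 5.2.** *For every $A\in\mathbb C^{n\times n}$, we have $|\mathcal P|\le2^{\,n+O(n^{2/3}\log n)}$.*

*Proof.* Put $w_{ki}=|a_{ki}|$ for $i\neq k$ and $w_{kk}=0$. Let
$$
h=\lceil n^{1/3}\ln n\rceil,\qquad \kappa=\lceil n^{2/3}\ln n\rceil .
$$
Fix a witness for every pair, and write $D=T\setminus S$. At most $2^n(n+1)^h$ pairs have $|D|<h$, and we discard them. We give each remaining pair a label.

**Step 1. The label.** For each $k\in N$, let $D_k$ consist of $h$ elements $i\in D$ with the largest weights $w_{ki}$. A sample of $\lfloor(n/h)\ln n\rfloor+1$ independent uniform elements of $D$ misses a given $D_k$ with probability less than $1/n$. So some $H\subseteq D$ of size $O(n^{2/3})$ meets every $D_k$. Put
$$
\omega_k=\max_{i\in H}w_{ki},\qquad J_k=\{i\in N:w_{ki}>\omega_k\}.
$$
Then $J_k\cap D\subseteq D_k$.

Start with $E=\emptyset$. As long as some $k$ has $|J_k\setminus E|>\kappa$, add $J_k$ to $E$ for the least such $k$. This takes at most $n/\kappa$ steps. The final set $E$ depends only on $H$, and
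$$
|J_k\setminus E|\le\kappa\quad\text{for all }k,\qquad |D\cap E|\le \frac{hn}{\kappa}=O(n^{2/3}).
$$

The *thresholds* of row $k$ are the numbers
$$
\theta=r_k^{S\cap E}+r_k^Y+\nu\omega_k,\qquad Y\subseteq J_k\setminus E,\quad \nu\in\{0,1,\dots,n\}.
$$
The label of $(S,T)$ consists of $H$, $D\cap E$, $S\cap E$, and the truth values at the witness of all inequalities $us_k(z)>\theta$, where $\theta$ is a threshold of row $k$.

There are $2^{O(\kappa)}$ choices for $H$ and $D\cap E$, and then $2^{|E|}$ choices for $S\cap E$. These choices fix at most $n(n+1)2^\kappa$ inequalities, each defining a basic subset of $\mathbb R^3$. By (F1), they have $2^{O(\kappa)}$ possible patterns of truth values. It therefore suffices to show that at most $2^{n-|E|}$ pairs share a label.

**Step 2. If $(S,T)$ and $(S',T')$ share a label, then $S\subseteq T'$.** Let their witnesses be $(z,u)$ and $(z',u')$, and put $X=S\cap T'$. By the minimality of $S$, it is enough to show that $X$ is $(z,u)$-closed.

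For $k\notin S$, we have $us_k(z)>r_k^S\ge r_k^X$.

Let $k\notin T'$. Since $S\cap E=S'\cap E\subseteq T'$, we have $X\cap E=S\cap E$. Thus
$$
r_k^X=r_k^{S\cap E}+r_k^{(X\cap J_k)\setminus E}+r_k^{X\setminus(J_k\cup E)},
$$
and the last term lies in $[0,n\omega_k]$. So some threshold of row $k$ satisfies $r_k^X\le\theta\le r_k^X+\omega_k$.

The set $H$ lies in $T'$ and is disjoint from $S$, so $H\subseteq T'\setminus X$. Hence
$$
u's_k(z')>r_k^{T'}\ge r_k^X+\omega_k\ge\theta .
$$
The labels agree, so $us_k(z)>\theta\ge r_k^X$, as required.

**Step 3. Counting.** Fix a label, and let $Z$ be the union of the first members of all pairs with this label. By Step 2, each such pair satisfies $S\subseteq Z\subseteq T$. Hence $S=Z\setminus D$ and $T=Z\cup D$. The label contains $D\cap E$, so the pair is determined by $D\setminus E$. This leaves at most $2^{n-|E|}$ possibilities. ∎

**Theorem 5.3.** *For every $A\in\mathbb C^{n\times n}$, the set $C(A)$ has at most $2^{\,n+O(n^{2/3}\log n)}$ components.*

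*Proof.* By (F2), we must bound $b_1(U)$ for $U=\mathbb C\setminus C(A)=\bigcup_SR_S$. Writing $b_0$ for the number of components, we claim that
$$
b_1(U)\le\sum_{S\subseteq N}b_1(R_S)+\sum_{(S,T)\in\mathcal P}b_0(R_S\cap R_T). \tag{7}
$$

Choose a base point in each component of each $R_S$. For every $(S,T)\in\mathcal P$ and every component $V$ of $R_S\cap R_T$, choose a point of $V$ and a *bridge* through it. This is a path that runs inside $R_S$ from a base point of $R_S$ to the chosen point, and then inside $R_T$ to a base point of $R_T$.

Any loop in $U$ can be cut into finitely many arcs, each contained in some $R_T$ and marked with $T$. At each junction $z$, insert a constant arc marked with $S(z)$. By Lemma 2.2, any two consecutive marks now form a pair of $\mathcal P$, in some order.

Each junction lies in one of the components $V$. Insert there the following null-homotopic detour:

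1. Go inside $V$ to the chosen point.
2. Follow the bridge to the end that belongs to the incoming mark.
3. Cross the whole bridge.
4. Return along the bridge to the chosen point, and retrace the first path.

The loop is now a concatenation of bridges and of loops contained in single sets $R_S$. Modulo the images of the spaces $H_1(R_S;\mathbb Q)$, the space $H_1(U;\mathbb Q)$ is therefore spanned by cycles made of bridges. These span a space of dimension at most the number of bridges, which proves (7).

By Lemma 2.1, each $R_S$ is a Boolean combination of $O(n^2)$ basic sets. By (F1) and (F2), every term on the right of (7) is $O(n^4)$. Lemma 5.2 completes the proof. ∎

Since $\binom{l}{\lfloor l/2\rfloor}\ge2^l/(l+1)$, all entries of the table in Section 1 are now established.

## 6. Polynomial case

For a matrix polynomial $P(\lambda)$, the CKV inclusion-exclusion set of [3] is
$$
\Xi(P(\lambda))=\{\mu\in\mathbb C:0\in\Xi(P(\mu))\}.
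$$
The number of eigenvalues grows linearly with the degree. The number of components can grow quadratically.

**Theorem 6.1.** *Let $n\ge10$ and $m\ge1$. Among monic $n\times n$ matrix polynomials of degree $m$ with constant off-diagonal entries, the largest number of components of $\Xi(P(\lambda))$ is at least $m^2(2^{n-9}-1)^2$ and at most $O(m^2n^44^n)$.*

*Proof.* The set is described by $O(n^22^n)$ polynomial inequalities of degree $O(m)$, so (F1) gives the upper bound.

For the lower bound we use two pencils of lines, as in Wilmshurst's example for harmonic polynomials [12]. Let
$$
F(\lambda)=c\lambda^m,\qquad G(\lambda)=ce^{\mathrm i\phi}(\lambda-\lambda_0)^m,\qquad c>0.
$$
The zero sets of $\operatorname{Re}F$ and $\operatorname{Im}G$ consist of $m$ lines each. For generic $\phi$ and $\lambda_0$, they cross transversally at $m^2$ distinct points other than $0$ and $\lambda_0$.

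Near these points, $\mu\mapsto(\operatorname{Re}F(\mu),\operatorname{Im}G(\mu))$ is a local diffeomorphism. For large $c$, it therefore maps $m^2$ disjoint closed Jordan domains homeomorphically onto the square $K$ of Theorem 4.2.

Let $A$ be the first matrix of that theorem. Put $P(\lambda)=\operatorname{diag}(F_k(\lambda))-A$, where $F_k=G$ for $k=k_3,k_4$ and $F_k=F$ otherwise. For large $L$, the proof of Theorem 4.2 applies on each of the $m^2$ domains, with
$$
d_k=|F_k(\mu)-a_{kk}|,\qquad x=\operatorname{Re}F(\mu),\qquad y=\operatorname{Im}G(\mu).
$$
Each domain thus contains $Q^2$ components. Finally, dividing each row by its leading coefficient makes $P$ monic. This does not change $\Xi(P(\lambda))$, whose defining inequalities are homogeneous in each row. ∎

## 7. Conclusions

In the worst case, the intersections defining $C(A)$ and $\Xi(A)$ need every bipartition of the index set. Both sets can have $2^{n+o(n)}$ holes, and no more. Exclusion raises the largest number of components from $2^{n+o(n)}$ to $4^{n+o(n)}$. As a result, no exact description of $\Xi(A)$ by polynomial inequalities of bounded degree can improve on the definition in [3] by more than a factor $O(n^2)$ for all matrices.

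These statements concern the exact sets, and our examples have entries of widely different magnitudes. They leave room for a few well-chosen bipartitions to give a good approximation.
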